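\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\op}{\mathbin{\diamond}}
\newcommand{\tri}{\mathbin{\triangleright}}
\newcommand{\Tree}{\mathcal{T}}
\newcommand{\Code}{\mathsf{C}}
\newcommand{\Step}{\mathsf{S}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\Nat}{\mathbb{N}}
\DeclareMathOperator{\Raw}{Raw}
\DeclareMathOperator{\Exc}{Exc}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ans}{ans}

\title{The Reach of Trace-Tree Magmas: Stronger than Computable
Countermodels, yet Incomplete for Austin Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Reach of Trace-Tree Magmas}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Every nontrivial model of an Austin law is infinite, so a search for one
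needs a language of finite descriptions.  Zhao, Wu, Yang, and Miao proposed
trace-tree magmas, in which the product of two trees is their pair unless
finitely many Horn clauses derive an exception.  In their experiments,
trace-tree search and saturation each solved problems that the other missed.
We ask how this language compares with computable models when all search
bounds are removed, and prove that it refutes strictly more implications.

First, every nontrivial computable magma satisfies exactly the same laws as
some trace-tree magma with at most six premises per clause.  Second, an
explicit Austin law of order 321 has a trace-tree model given by one clause
with two premises, but has no nontrivial computable model.  Third, the
language is incomplete: some Austin law holds in no nontrivial submagma of any
trace-tree magma.  Having a trace-tree model is a $\Sigma^0_3$-complete
property of laws, and hardness holds already for Austin laws.  These results
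concern all semantically well-formed presentations; they make no claim about
what a particular bounded search finds.
\end{abstract}

\section{Introduction}

A single identity in one binary operation can have infinite models while all
of its finite models are trivial~\cite{Austin}.  Identities of this kind are
called \emph{Austin laws}.  None exists below order five~\cite{Kisielewicz},
and the Equational Theories Project has made the construction of their models
a test problem for automated reasoning~\cite{ETP}.

Two recent methods produce such models automatically.  Janota, Rawson, and
Schulz read a model off a finite saturated set of equations~\cite{JRS}.  Its
elements are normal forms and its operation is computable.  Zhao, Wu, Yang,
and Miao search instead for \emph{trace-tree magmas}~\cite{ZWYM}.  Here the
carrier is the set of all trees
\[
 \Tree ::= \ee \mid \kk(\Tree)\mid \tup{\Tree,\Tree},
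\]
and $a\op b=\tup{a,b}$ unless a finite Horn program derives an exceptional
output for $(a,b)$.  They classify 28 new Austin laws in this way, each with
one clause having at most two premises.  On their benchmark, neither the
trace search nor saturation covers all the successes of the other.

This paper asks whether that difference is caused by search bounds or by the
model language itself.  Can every computable countermodel be replaced by a
trace-tree magma?  And can every trace-tree countermodel, whose definition
tests a merely semidecidable condition, be replaced by a computable one?  The
answers are yes and no, respectively.

The first answer does not follow from the Turing completeness of Horn
programs.  A premise of a trace clause cannot fail, because the default pair
is always an admissible intermediate result.  Even the structural recursion
\[
 \Step(u,v;h)\Longrightarrow\Code(\kk(u),\kk(v);\kk(h))
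\]
produces two outputs as soon as $(u,v)$ has an exceptional output other than
$\tup{u,v}$.  Moreover, there is no auxiliary sort or predicate.  Each step of
a computation, and each unintended instance of a clause, is an entry of the
multiplication table and must obey the laws being modeled.  Those laws may be
as restrictive as the axioms of Boolean groups or Boolean algebras.  We show
that a Boolean power of a suitable model has room for all these entries.

The contributions are:
\begin{enumerate}
 \item a simulation theorem: for every nontrivial computable magma there is a
  trace-tree magma with the same equational theory, presented with at most six
  premises per clause (Theorem~\ref{thm:simulation});
 \item an explicit Austin law with a one-clause, two-premise trace-tree model
  and no nontrivial computable model (Theorem~\ref{thm:separation});
 \item an Austin law with no trace-tree model, and the
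  $\Sigma^0_3$-completeness of the set of laws that have one
  (Theorem~\ref{thm:incomplete}).
\end{enumerate}
Thus both of the following inclusions between sets of laws are strict, and
Austin laws witness the strictness:
\[
 \left\{\begin{array}{c}\text{has a nontrivial}\\
   \text{computable model}\end{array}\right\}
 \subsetneq
 \left\{\begin{array}{c}\text{has a trace-}\\
   \text{tree model}\end{array}\right\}
 \subsetneq
 \left\{\begin{array}{c}\text{has a nontrivial}\\
   \text{model}\end{array}\right\}.
\]

Section~\ref{sec:problem} recalls the model language and states the classical
results that we use.  Sections~\ref{sec:simulation}, \ref{sec:separation},
and~\ref{sec:incomplete} prove the three theorems in turn.
Section~\ref{sec:related} discusses earlier work and the origin of the
techniques.

\section{Problem setting}
\label{sec:problem}

\subsection{Laws and computable models}

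A \emph{law} is an identity $s\simeq t$ between terms in the operation $\op$.
Its \emph{order} counts the occurrences of $\op$.  A magma is
\emph{nontrivial} if it has at least two elements.  It is \emph{computable} if,
up to isomorphism, its carrier is a decidable subset of $\Nat$ and its
operation is computable.  In particular, equality of elements is decidable,
and finite magmas are computable.  We abbreviate ``computably enumerable'' to
c.e.

\subsection{Trace-tree presentations}

The definitions in this subsection are those of~\cite[Sect.~3]{ZWYM}.  The
size of a tree is given by $|\ee|=0$, $|\kk(a)|=|a|+1$, and
$|\tup{a,b}|=|a|+|b|+2$.  A \emph{pattern} is a term built from the three
constructors and variables.  A \emph{trace clause} has the form
\[
 \Step(p_1,q_1;h_1)\wedge\dots\wedge\Step(p_m,q_m;h_m)
 \Longrightarrow\Code(p_L,p_R;p_O).
\]
All its arguments are patterns, the $h_i$ are distinct variables, and $h_i$
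does not occur in $p_j$ or $q_j$ for $j\le i$.  We allow $m=0$, which amounts
to having an unused premise $\Step(\ee,\ee;h)$.

A \emph{presentation} is a finite set $R$ of trace clauses.  Put
$\Raw=\{(a,b,\tup{a,b})\mid a,b\in\Tree\}$.  The relation $\Code_R$ is the
least subset of $\Tree^3$ closed under the ground instances of the clauses,
with $\Step$ interpreted as $\Raw\cup\Code_R$.  It is c.e., uniformly in $R$.
The set $\Exc(R)$ of \emph{exceptional} inputs is its projection to the first
two coordinates.

\begin{definition}
A presentation $R$ is \emph{well formed} if $\Code_R$ is the graph of a
partial function.  Its \emph{trace-tree magma} $\Tree_R$ has carrier $\Tree$.
The product $a\op b$ is the value of that function when $(a,b)\in\Exc(R)$, and
is $\tup{a,b}$ otherwise.
\end{definition}

A trace-tree model of a law must satisfy it on all of $\Tree$.  Tuples nest to
the right, so $\tup{a,b,c}=\tup{a,\tup{b,c}}$.  Lists are
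$[a_1,\dots,a_n]=\tup{a_1,\dots,a_n,\ee}$, with $[\,]=\ee$.

\subsection{Classical tools}

We use the following published results.
\begin{description}
 \item[(F1)] \emph{Recursion theorem}~\cite[Ch.~II]{Soare}.  Let $(W_i)$ be
  the standard list of c.e.\ sets.  For every total computable $f$ there is an
  $i$ with $W_i=W_{f(i)}$.
 \item[(F2)] The set $\{i\mid W_i\text{ is decidable}\}$ is
  $\Sigma^0_3$-complete under many-one reductions~\cite[Ch.~IV]{Soare}.
 \item[(F3)] In combinatory logic, leftmost weak reduction reaches the normal
  form of every term that has one.  No decidable set contains all terms weakly
  equal to $\mathbf K$ and none weakly equal to $\mathbf S$ (a case of the
  Scott--Curry theorem)~\cite[Chs.~3 and~5]{HS}.
 \item[(F4)] A finite set of laws is equivalent to a single law if it implies
  $p(x,y,y)\simeq p(x,y,x)\simeq p(y,y,x)\simeq x$ for some term $p$.  Such a
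  term makes congruences permutable and distributive, so this is the one-basis
  theorem of~\cite{PQ}.
\end{description}

\section{Simulating computable magmas}
\label{sec:simulation}

Fix a nontrivial computable magma $N$.  We construct a magma $M$ with the same
laws, a presentation $R$, and a bijection $\nu:\Tree\to M$.  The intended
instances of $R$ compute the multiplication of $M$.  Each unintended instance
involves trees used for no other purpose, and $\nu$ assigns these trees values
that make the instance true.

\subsection{Reduction to flexible magmas}

Call a magma \emph{flexible} if its operation is not constant, some element
has two factorizations with different left factors, and some element has two
factorizations with different right factors.

\begin{lemma}[Degenerate cases]
\label{lem:flexible}
The magma $N$ has the same laws either as a flexible computable magma, or as
some $\Tree_R$ with premise-free clauses and $\Exc(R)=\Tree^2$.
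\end{lemma}

\begin{proof}
A nontrivial magma with constant operation satisfies $x\simeq x$ and the laws
in which neither side is a variable, and no others.  If the operation of $N$
is constant, the clause $\Code(u,v;\ee)$ therefore suffices.  Assume that it
is not constant.  If $N$ satisfies no law $x\simeq t$ with $t$ a product, then
the direct product of $N$ and a two-element constant magma is flexible and has
the same laws as $N$.

In the remaining case, identifying variables gives a law
$x\simeq t_1(x)\op t_2(x)$ of $N$.  Suppose that $N$ is not flexible.  By
symmetry, assume that every product determines its left factor.  Then
$t_1(a\op b)=a$, and induction on terms shows that every unary term function
is injective.  Hence $a\op b=f(a)$ for some function $f$, and the law makes
$f$ a permutation of some finite order $d$.  A law holds in such a magma
exactly when its two sides have the same leftmost variable, at depths
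congruent modulo $d$.  The clauses
\begin{gather*}
 \Code(\kk^i(\ee),v;\kk^{(i+1)\bmod d}(\ee)),\qquad
 \Code(\kk^i\tup{u,w},v;\kk^i\tup{u,w})\qquad(0\le i<d),\\
 \Code(\kk^d(u),v;\kk^d(u))
\end{gather*}
present a magma of this kind, since their left patterns partition $\Tree$.
\qed
\end{proof}

Until the proof of Theorem~\ref{thm:simulation}, assume that $N$ is flexible.

\subsection{A Boolean power with levels}

Let $M$ consist of the functions $\{0,1\}^{\Nat\times\Nat}\to N$ that depend
on finitely many coordinates, multiplied pointwise.  This magma is computable.
It lies in a power of $N$ and contains a copy of $N$, so it has the same laws.
The coordinates $\{n\}\times\Nat$ form \emph{block} $n$.  The \emph{level}
$\lev m$ is the last block on which $m$ depends, and constants have level $0$.

Choose a finite set $\Phi\subseteq N^2$ that contains witnesses for the three
conditions of flexibility and a pair with distinct entries.  Let $D$ be the
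set of products of pairs in $\Phi$.  An element of $M$ is \emph{good} if its
image is exactly $D$.  Levels and goodness are computable.  Since $|D|\ge2$,
each level contains infinitely many good elements.

Suppose that $m_1,\dots,m_r$ do not depend on block $n$.  To \emph{glue them
along block $n$}, partition the domain into $r$ nonempty parts determined by
finitely many coordinates of that block, and use $m_j$ on the $j$th part.  We
fix one partition for each $n$ and $r$.  Gluing preserves products and is
injective on $r$-tuples.  The result depends on block $n$ exactly when the
$m_j$ are not all equal, and on another block exactly when some $m_j$ does.
Its image is the union of their images.

\begin{lemma}[Fresh factors]
\label{lem:factors}
If $g\in M$ is good and $n>\lev g$, then $g=m\op m'$ for two distinct
elements $m,m'$ of level $n$.
\end{lemma}

\begin{proof}
For each $\varphi\in\Phi$, choose a section $D\to\Phi$ of multiplication whose
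image contains $\varphi$.  Composing it with $g$ gives a factorization
$g=m_\varphi\op m'_\varphi$.  The pair $(m_\varphi,m'_\varphi)$ takes the
value $\varphi$ wherever $g$ equals the product of $\varphi$, and such points
exist because $g$ is good.  By the choice of $\Phi$, the $m_\varphi$ are not
all equal, the $m'_\varphi$ are not all equal, and
$m_\varphi\ne m'_\varphi$ for some $\varphi$.  Glue both families along
block~$n$.
\qed
\end{proof}

A \emph{product triple} is a triple $(m_1,m_2,m_3)\in M^3$ with
$m_1\op m_2=m_3$.  Its \emph{profile} records which entries are equal, how
their levels compare, which have level $0$, and which are good.  There are
finitely many profiles, and we consider only those that occur.

A position is \emph{rigid} in a profile if all product triples with that
profile have the same entry there.  The set $M_{\mathrm{rig}}$ of all such
entries is finite.  They have level $0$, because moving block $n$ to block
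$n+1$ for every $n\ge1$ preserves profiles and changes every entry of positive
level.  The nonrigid positions of a profile fall into \emph{groups}
$P_1,\dots,P_s$ of equal level, numbered by increasing level.  This finite
amount of information about $M$ is built into the algorithms below.

\begin{lemma}[Relocation]
\label{lem:relocation}
Let $\bar m$ be a product triple with groups $P_1,\dots,P_s$, and let
$1\le r\le s$.  Let $0<n_r<\dots<n_s$, where $n_r$ exceeds the levels of
$\bar m$ on $P_1,\dots,P_{r-1}$.  There is a product triple $\bar m'$ that
\begin{enumerate}
 \item has the same equalities between entries as $\bar m$, and is good
  wherever $\bar m$ is;
 \item agrees with $\bar m$ on the rigid positions and on
  $P_1,\dots,P_{r-1}$; and
 \item has level $n_j$ on $P_j$ for $r\le j\le s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d_j$ be the level of $\bar m$ on $P_j$, and put $d_0=0$.  If $d_r>0$,
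rename coordinates as follows.  Fix the blocks up to $d_{r-1}$.  For each
$j\ge r$, map the union of the blocks $d_{j-1}+1,\dots,d_j$ injectively into
block $n_j$.  This renaming is injective, so it preserves products,
distinctness, and images.  It turns $\bar m$ into the required triple.

If $d_r=0$, then $r=1$.  The positions of $P_1$ are not rigid, so there are
finitely many product triples with the profile of $\bar m$ whose entries, at
each position of $P_1$, are not all equal.  If $s\ge2$, apply the preceding
renaming with $r=2$ to each of them.  They now depend only on the blocks
$0,n_2,\dots,n_s$.  Glue them entrywise along block $n_1$.  The three
conclusions follow from the properties of gluing listed above.
\qed
\end{proof}

\subsection{Labels on constructor trees}

For a tree or pattern $q$, define
\[
 A(q)=\kk\tup{\tup{\ee,q},\ee},\qquad
 B(q)=\kk\tup{\tup{\ee,q},\kk(\ee)},\qquad
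 J(q)=\tup{A(q),B(q)}.
\]
The product of $A(q)$ and $B(q)$ will answer the \emph{query} $q$.  Its
default value $J(q)$ is called a \emph{miss}.

A tree is \emph{capped} if it has the form $\kk\tup{a,b}$, and \emph{plain}
otherwise.  The \emph{core} of $\kk\tup{a,b}$ is $\tup{a,b}$, and a plain tree
is its own core.  A \emph{frame} is one of nine patterns in the variables
$\ell,u$: the \emph{trivial} frame $\ell$, or
\[
 \kk^{\varepsilon_1}\tup{\kk^{\varepsilon_2}(\ell),\kk^{\varepsilon_3}(u)},
 \qquad \varepsilon_1,\varepsilon_2,\varepsilon_3\in\{0,1\}.
\]
We write every tree $a$ as an instance of a frame.  If $a$ is $\tup{b,c}$ or
$\kk\tup{b,c}$ and is not a miss, its \emph{label} $\ell$ is the core of $b$,
its \emph{tail} $u$ is the core of $c$, and its frame is the one that rebuilds
$a$ from them.  Every other tree has the trivial frame, is its own label, and
has no tail.  In both cases the label, and the tail if present, are plain
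subtrees of $a$.  The \emph{class} of a plain tree $\ell$ is the set of trees
with label $\ell$.

Give the plain tree $\tup{\ee,q}$ weight $|J(q)|+1$, and give every other
plain tree its size as weight.  List the plain trees computably in order of
nondecreasing weight.  The \emph{rank} $\rk\ell$ is the position of $\ell$ in
this list, starting with $\rk\ee=0$.

\begin{lemma}[Labels and ranks]
\label{lem:labels}
\begin{enumerate}
 \item Each class contains infinitely many plain trees and infinitely many
  capped trees.
 \item Substituting a miss $J(q)$ for $\ell$, and any tree for $u$, in a frame
  gives a tree with label $J(q)$.  This tree is capped exactly when the frame
  begins with~$\kk$.
 \item If $\ell$ is a plain subtree of $q$, then
  $\rk\ell<\rk J(q)<\rk\tup{\ee,q}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For plain $\ell$, the trees $\tup{\ell,c}$ and $\kk\tup{\ell,c}$ are not
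misses, which proves the first item.  For the second, no $A(q')$ equals $J(q)$
or $\kk(J(q))$, so a nontrivial frame does not produce a miss.  For the third,
$J(q)$ has weight $|J(q)|$, which is $2|q|$ plus a positive constant.  This
exceeds $|\ell|$, and it also exceeds $|J(q')|+1$ when $\ell=\tup{\ee,q'}$.
\qed
\end{proof}

\subsection{The presentation}

\paragraph{Query clauses.}
The presentation depends on an index of a c.e.\ set $W\subseteq\Tree$, to be
chosen later.  From the index, compute a finite set $\Pi$ of pattern rules
$l\to r$, applied only at the root, such that $a\in W$ exactly when
$\tup{\ee,a}\to^*\ee$.  Such rules exist because root rewriting can operate a
finite control and finitely many stacks.  It can therefore write out $a$ as a
word and run a Turing machine on that word.

The set $H$ of \emph{histories} is the least set that contains
$\tup{\ee,\ee}$, and contains $\tup{a,b,z}$ whenever $a\to b$ and
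$\tup{b,z}\in H$.  It is decidable, uniformly in the index, and
\begin{equation}
 a\in W\quad\Longleftrightarrow\quad
 \tup{\tup{\ee,a},z}\in H\text{ for some }z.
 \label{eq:history}
\end{equation}
The intended answer to a query is the plain tree
\[
 \ans(q)=
 \begin{cases}
  g,&\text{if }q=\tup{g,w,u,u,f},\ g\text{ is plain, and }
     (f\ne\ee\text{ or }w\in H),\\
  J(q),&\text{otherwise.}
 \end{cases}
\]
Write $\Step[q;h]$ for $\Step(A(q),B(q);h)$, and likewise $\Code[q;h]$.  The
plain trees are the instances of the four patterns $\ee$, $\kk(\ee)$,
$\kk^2(v)$, and $\tup{v,v'}$.  For each such pattern $\gamma$ and each rule
$l\to r$ of $\Pi$, with variables renamed apart, include the clauses
\begin{align}
 &\Code[\tup{\gamma,\tup{\ee,\ee},u,u,\ee};\gamma],
   \label{eq:query-base}\\
 \Step[\tup{\ee,\tup{r,z},\ee,\ee,\ee};h]\Longrightarrow{}
 &\Code[\tup{\gamma,\tup{l,r,z},u,u,h};\gamma].
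   \label{eq:query-step}
\end{align}
Induction on histories shows that they derive
\begin{equation}
 \Code[\tup{g,w,u,u,\ee};g]\qquad
 \text{for all plain }g,\ w\in H,\text{ and }u\in\Tree.
 \label{eq:echo}
\end{equation}

\paragraph{Product clauses.}
Give the elements of $M_{\mathrm{rig}}$ distinct \emph{names}, all of them
capped trees with label $\ee$.  A \emph{type} $\tau$ is a profile together
with a frame for each nonrigid position, subject to three conditions:
\begin{enumerate}
 \item positions that are equal in the profile have the same frame;
 \item two unequal positions in one group do not both have the trivial frame;
 \item the frame of a position that is not good begins with $\kk$.
\end{enumerate}
There are finitely many types, and we code them by distinct trees.

A type has an ordered list of \emph{fields}.  For each of the groups
$P_1,\dots,P_s$ in turn, list one tail field for each equality class of
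positions in the group with a nontrivial frame, followed by one label field
for the whole group.  The number $n$ of fields is at most six.  Given field
values $\bar h=(h_1,\dots,h_n)$, let $\tau(\bar h)$ be the following triple.
At a rigid position it has the name of the rigid entry.  At any other position
it has the frame of that position, filled with the values of its label field
and its tail field.

For each type $\tau$, include the clause
\begin{equation}
 \Step[q_1;h_1]\wedge\dots\wedge\Step[q_n;h_n]
 \Longrightarrow\Code(\tau(\bar h)),
 \label{eq:product}
\end{equation}
whose remaining variables are $g_1,\dots,g_n,z$, where
\begin{align*}
 w&=\tup{\tup{\ee,[\tau,g_1,\dots,g_n]},z},\\
 q_j&=\tup{g_j,\ w,\ [h_1,\dots,h_{j-1}],\ [g_1,\dots,g_{j-1}],\ \ee}.
\end{align*}
Let $R$ consist of the clauses \eqref{eq:query-base}, \eqref{eq:query-step},
and~\eqref{eq:product}.

The two lists in $q_j$ ensure that after one query misses, all later queries
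miss.  Accordingly, a \emph{spoiled run} consists of a type $\tau$, trees
$\bar g,z$, and an index $1\le i\le n$.  It determines trees $q_j,h_j$
recursively by
\[
 h_j=g_j\quad(j<i),\qquad h_j=J(q_j)\quad(j\ge i).
\]
For $j\ge i$, the query $q_j$ effectively determines both $j$ and the whole
spoiled run.  Indeed, $w$ gives $\tau,\bar g,z$, and the length of the two
lists gives $j$.  The index $i$ is the first place where the lists differ, or
is $j$ if they agree; here $J(q_i)\ne g_i$ by size.

\subsection{Choosing the bijection}

We require the bijection $\nu:\Tree\to M$ to satisfy the following condition.
\begin{description}
 \item[(N1)] It maps the class of $\ell$ onto level $\rk\ell$, plain trees to
  good elements, and the names to the elements that they name.
\end{description}
Suppose that $\nu$ sends a triple $\bar a$ of trees to a product triple.  By
(N1), the profile of $\nu(\bar a)$ and the frames of its nonrigid entries form
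a type $\tau$, and entries in one group have the same label.  The labels and
tails thus give plain field values $\bar g$ with $\bar a=\tau(\bar g)$.  Call
the pairs $(\tau,\bar g)$ that arise in this way \emph{valid}.

To decide validity, first check that the $g_j$ are plain and that the nonrigid
entries of $\tau(\bar g)$ have the specified frames, labels, and tails.  Then
check that $\nu(\tau(\bar g))$ is a product triple with the specified profile.
This uses $\nu$ only on the classes of $\ee,g_1,\dots,g_n$.  Call a spoiled
run \emph{live} if $i=1$ or $(\tau,\bar g)$ is valid.

\begin{proposition}[Naming]
\label{prop:naming}
From any index of $W$ one can compute an index of a computable bijection
$\nu:\Tree\to M$ that satisfies \textup{(N1)} and the following conditions.
\begin{description}
 \item[(N2)] $\nu(A(q))\op\nu(B(q))=\nu(\ans(q))$ for every $q\in\Tree$.
 \item[(N3)] $\nu(\tau(\bar h))$ is a product triple for every live spoiled
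  run.
\end{description}
\end{proposition}

\begin{proof}
Define $\nu$ on the classes in order of rank.  In each class we prescribe
finitely many values, injectively and in accordance with (N1).  We then
complete the bijection onto the corresponding level by alternating two steps.
The first unassigned tree receives an unused good element, and the first
unused element is assigned to an unassigned capped tree.  Both supplies are
infinite.  Values are prescribed in three disjoint kinds of classes.

In the class of $\ee$, prescribe the values of the names.

The class of $\tup{\ee,q}$ contains the capped trees $A(q)$ and $B(q)$.  The
tree $\ans(q)$ is plain, and its label is $J(q)$ or a plain subtree of $q$.
By Lemma~\ref{lem:labels}(3), it already has a good value of smaller level.
Lemma~\ref{lem:factors} supplies values for $A(q)$ and $B(q)$ that
satisfy~(N2).

Finally, consider a spoiled run, and let $P_r$ be the group to which field $i$
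belongs.  A label field comes last in its group, so the label fields of
$P_r,\dots,P_s$ hold misses $J_r,\dots,J_s$.  Each of these determines the
run, and we reserve their classes for it.  By Lemma~\ref{lem:labels}(3), their
ranks increase and exceed the ranks of all plain $g_j$.  On reaching the class
of $J_r$, we can therefore decide whether the run is live.  If it is not, we
prescribe nothing.

If it is live and $i>1$, put $\bar m=\nu(\tau(\bar g))$.  If $i=1$, then
$r=1$, and we take for $\bar m$ any product triple with the profile of $\tau$.
Apply Lemma~\ref{lem:relocation} with $n_j=\rk J_j$ to obtain $\bar m'$.  On
the rigid positions and on $P_1,\dots,P_{r-1}$, the entries of $\tau(\bar h)$
are already mapped to those of $\bar m'$.  Prescribe the same on
$P_r,\dots,P_s$.  This gives (N3).  By Lemma~\ref{lem:labels}(2), the entries
in $P_j$ lie in the class of $J_j$.  By the same item and the third condition
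on types, those that are plain receive good values.

It remains to see that this prescription is a well-defined injection.  Equal
positions carry equal trees and equal elements.  Unequal positions carry
unequal elements, so we must show that two unequal positions in one group
$P_j$, $j\ge r$, carry unequal trees.  If one has the trivial frame, its tree
is a proper subtree of the other.  Otherwise, equality would force the two
frames to have the same $\varepsilon_1$ and $\varepsilon_2$, and would give
\[
 \kk^{\varepsilon_3}(h_a)=\kk^{\varepsilon'_3}(h_b)
\]
for their tail fields $a<b$.  If $b\ge i$, then $|h_b|=|J(q_b)|>|h_a|+1$,
which is impossible.  If $b<i$, then $(\tau,\bar g)$ is valid, $h_a=g_a$, and
$h_b=g_b$.  The two entries of $\tau(\bar g)$ would then coincide, contrary to
the profile.

The conclusions of Lemmas~\ref{lem:factors} and~\ref{lem:relocation} are
decidable, so all witnesses can be found by search.  The construction is thus
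an effective recursion on rank.  It refers to $W$ only through the decidable
set $H$.
\qed
\end{proof}

\begin{theorem}[Simulation]
\label{thm:simulation}
For every nontrivial computable magma $N$ there is a well-formed presentation
$R$, with at most six premises per clause and $\Exc(R)=\Tree^2$, such that
$\Tree_R$ and $N$ satisfy exactly the same laws.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:flexible}, we may assume that $N$ is flexible.  For each
index of $W$, Proposition~\ref{prop:naming} gives a bijection $\nu$, and hence
an index of the set
$\{[\tau,g_1,\dots,g_n]\mid(\tau,\bar g)\text{ is valid}\}$.  By (F1), choose
the index so that this set is $W$ itself.  Let $G\subseteq\Tree^3$ be the
preimage under $\nu$ of the set of product triples.  We prove $\Code_R=G$,
which shows that $R$ is well formed, that $\Exc(R)=\Tree^2$, and that
$\Tree_R\cong M$.

Every triple in $G$ is $\tau(\bar g)$ for a valid pair.  By
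\eqref{eq:history}, some $z$ makes $w$ a history.  By \eqref{eq:echo}, all
premises of \eqref{eq:product} then hold with $\bar h=\bar g$.  Thus
$G\subseteq\Code_R$.

For the converse, take a ground instance of a clause with premises in
$\Raw\cup G$.  We show that its head is in $G$.  By (N2), the triple
$(A(q),B(q),o)$ is in $G$ exactly when $o=\ans(q)$, and a premise $\Step[q;h]$
forces $h\in\{J(q),\ans(q)\}$.  The head of \eqref{eq:query-base} is therefore
in $G$.  So is the head of \eqref{eq:query-step} when $h\ne\ee$.  When
$h=\ee$, the premise forces $\tup{r,z}\in H$.  Hence $\tup{l,r,z}\in H$, and
the head is again in $G$.

Consider \eqref{eq:product}.  If $n=0$, all positions are rigid and the head
names a product triple.  Otherwise each $h_j$ is $g_j$ or $J(q_j)$.  The first
alternative requires $w\in H$, which makes $(\tau,\bar g)$ valid, and also
requires $h_a=g_a$ for all $a<j$.  So either $\bar h=\bar g$ and
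$(\tau,\bar g)$ is valid, or the instance is a live spoiled run and (N3)
applies.  In both cases the head is in $G$.  Since $\Code_R$ is the least
closed relation, $\Code_R\subseteq G$.
\qed
\end{proof}

For example, the countably infinite Boolean group and the countable atomless
Boolean algebra under the Sheffer stroke are isomorphic to trace-tree magmas.
Both are Boolean powers of flexible two-element magmas.

\begin{corollary}[Decidable exceptions]
\label{cor:decidable}
The equational theories of trace-tree magmas with decidable $\Exc(R)$ are
exactly those of nontrivial computable magmas.  In particular, every
implication between laws that has a computable countermodel has a trace-tree
countermodel.
\end{corollary}

\begin{proof}
If $\Exc(R)$ is decidable, then $\Tree_R$ is computable, since an exceptional
output can be found by enumerating $\Code_R$.  The rest is
Theorem~\ref{thm:simulation}; a countermodel is necessarily nontrivial.
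\qed
\end{proof}

This covers all finite countermodels.  It also covers the models extracted
from finite saturations in~\cite[Sect.~3]{JRS}, where a computable
normalization function makes the ground normal forms a computable magma.

\section{A one-clause model with no computable substitute}
\label{sec:separation}

\subsection{The law}

Fix a variable $y$ and introduce the abbreviations
\begin{align*}
 a\circ b&=((y\op y)\op a)\op b, &
 Y&=((y\op y)\op y)\op y,\\
 a\tri b&=Y\op(a\circ b), &
 Z(v)&=y\circ y\circ v\circ v,\\
 Q(s,v,w)&=s\tri(Z(v)\tri w).
\end{align*}
The operation $\circ$ associates to the right and will serve as a pairing.
Informally, $s$ is an accepted fact when $Q(s,v,w)$ always returns $v$.  The
fact $b\circ b\circ f\circ g$ asserts $b$ if its flags $f$ and $g$ are equal.

Put $c_K=y\circ y\circ y$ and $c_S=y\circ(y\circ y)\circ y$.  We use eight
rules $\rho_i:l_i\mapsto r_i$.  Five are displayed below, and
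$\rho_4,\rho_5,\rho_6$ are the converses of $\rho_1,\rho_2,\rho_3$:
\begin{align*}
 \rho_0:&& (u\circ v)\circ z&\mapsto z,\\
 \rho_1:&& y\circ((u\circ v)\circ y)\circ z
   &\mapsto y\circ u\circ v\circ z,\\
 \rho_2:&& y\circ y\circ u\circ v\circ z&\mapsto y\circ u\circ z,\\
 \rho_3:&& y\circ(y\circ y)\circ u\circ v\circ t\circ z
   &\mapsto y\circ u\circ t\circ((v\circ t)\circ y)\circ z,\\
 \rho_7:&& c_S&\mapsto y.
\end{align*}
Rules are applied only at the root, with $y$ held fixed.  To read them, encode
closed combinatory terms by
\[
 \ulcorner\mathbf K\urcorner=y,\qquad
 \ulcorner\mathbf S\urcorner=y\circ y,\qquad
 \ulcorner XX'\urcorner=(\ulcorner X\urcorner\circ\ulcorner X'\urcorner)
 \circ y.
\]
Then $y\circ\ulcorner X\urcorner\circ z$ represents the head $X$ with argument
stack $z$, the empty stack being $y$.  The rules $\rho_1,\rho_2,\rho_3$
perform head reduction.

Store the rules in a list by setting $L_8=c_K$ and
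$L_i=(l_i\circ r_i)\circ L_{i+1}$ for $0\le i\le7$.  With new variables
$a,b,c,f,g,p,q$, put
\begin{gather*}
 s_1=((a\circ b)\circ c)\circ p\circ f\circ f,\qquad
 s_2=q\circ a\circ g\circ g,\\
 F=b\circ b\circ Q(s_1,y,b)\circ Q(s_2,y,L_0).
\end{gather*}
With two more variables $x,w$, our law is
\begin{equation}
 E_\star:\qquad x\simeq Q(F,x,w).
 \label{eq:law}
\end{equation}
It has fourteen variables.  It contains six occurrences of $\tri$ and 93
further occurrences of $\circ$, of which 73 are in $L_0$.  Its order is
therefore $6\cdot7+93\cdot3=321$.

\subsection{The trace-tree model}

In this subsection, read every $\op$ inside an abbreviation as the pair
constructor, unless stated otherwise.  Let $R_\star$ consist of the clause
\begin{multline}
 \Step\bigl(Y,\ s_1\circ(Z(y)\tri b);\ h_1\bigr)\wedge
 \Step\bigl(Y,\ s_2\circ(Z(y)\tri L_0);\ h_2\bigr)\\
 \Longrightarrow
 \Code\bigl(Y,\ (b\circ b\circ h_1\circ h_2)\circ(Z(x)\tri w);\ x\bigr).
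 \label{eq:star-clause}
\end{multline}
This is the clause that the trace-mask construction
of~\cite[Sect.~4.1]{ZWYM} assigns to $E_\star$ when the active nodes are the
roots of the two inner occurrences of $Q$.  Its output occurs at a fixed
position of its second input, so $R_\star$ is well formed.

The tree $Y$ determines $y$.  For a fixed tree $y$, the operation $\circ$ is
injective on pairs of trees and never takes the value $y$.  Call the instances
of $L_0,\dots,L_7$ \emph{rule lists}.  Call the trees reachable from $c_K$ by
$\rho_1,\dots,\rho_6$ \emph{configurations}.  Let $\Delta_y$ be the set of all
rule lists and configurations.

\begin{lemma}[Closure]
\label{lem:closure}
We have $y\notin\Delta_y$.  If $(a\circ b)\circ c\in\Delta_y$ and
$a\in\Delta_y$, then $b\in\Delta_y$.
\end{lemma}

\begin{proof}
Every member of $\Delta_y$ is a value of $\circ$, which proves the first
claim.  The first $\circ$-component of a configuration is $y$, whereas that of
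a rule list is a value of $\circ$.  Thus $(a\circ b)\circ c$ is a rule list,
and $a\mapsto b$ is an instance of some $\rho_i$.

If $i=0$, then $a$ is a rule list, and $b$ is a rule list or $c_K$.  If
$1\le i\le6$, then $a$ is a configuration, and so is $b$.  If $i=7$, then
$c_S$ would be a configuration.  But $\rho_1,\rho_2,\rho_3$ have disjoint left
sides and define a partial function, which is undefined at the distinct trees
$c_K$ and $c_S$.  A connected component of the graph of a partial function
contains at most one point where the function is undefined.  So this case does
not occur.
\qed
\end{proof}

\begin{lemma}[Invariant]
\label{lem:invariant}
Every triple in $\Code_{R_\star}$ has the form
\[
 \bigl(Y,\ (b\circ b\circ h_1\circ h_2)\circ(Z(x)\tri w),\ x\bigr)
\]
for trees $y,b,h_1,h_2,x,w$ such that $h_1=h_2$ implies $b\in\Delta_y$.
\end{lemma}

\begin{proof}
Use induction on derivations, and consider an instance of
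\eqref{eq:star-clause} with $h_1=h_2$.  If premise $i$ lies in
$\Code_{R_\star}$, the induction hypothesis applies to it with the same $y$.
It gives $h_i=y$.  Since the two flags of $s_i$ are equal, it also puts the
first two components of $s_i$ in $\Delta_y$.  If premise $i$ lies in $\Raw$,
then $h_i$ contains $Y$ and differs from $y$.

Both premises are therefore of the same kind.  If both lie in
$\Code_{R_\star}$, then $(a\circ b)\circ c$ and $a$ belong to $\Delta_y$, and
Lemma~\ref{lem:closure} applies.  If both lie in $\Raw$, comparing $h_1$ with
$h_2$ shows that $b$ is an instance of $L_0$.
\qed
\end{proof}

\begin{proposition}[Source validity]
\label{prop:star-model}
The magma $\Tree_{R_\star}$ satisfies $E_\star$.
\end{proposition}

\begin{proof}
In an exceptional input, the left tree is a proper subtree of the right tree.
Hence $y\op y=\tup{y,y}$ for all $y$.  The left tree also has the form
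$\tup{\tup{\tup{y',y'},y'},y'}$, so neither it nor its left component is a
pair of equal trees.  Consequently no input with left tree $\tup{y,y}$ or
$\tup{\tup{y,y},a}$ is exceptional.  The magma terms $Y$ and $a\circ b$ thus
always evaluate to their constructor readings.

The same holds for $Z(v)\tri w$.  If $(Y,Z(v)\circ w)$ were exceptional,
Lemma~\ref{lem:invariant} would give $y\in\Delta_y$, contrary to
Lemma~\ref{lem:closure}.

Now evaluate the right side of \eqref{eq:law} under any valuation.  The only
products not yet accounted for are its root and the roots of the two inner
occurrences of $Q$.  The actual values $h_1,h_2$ of the latter satisfy the
premises of \eqref{eq:star-clause}, whether they are default or exceptional.
The clause then gives the root the value $x$.
\qed
\end{proof}

\subsection{Noncomputability of all nontrivial models}

\begin{proposition}[Separation of combinators]
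\label{prop:star-hard}
No nontrivial computable magma satisfies $E_\star$.
\end{proposition}

\begin{proof}
Let $M$ be any nontrivial model.  Fix $y\in M$, and interpret all
abbreviations in $M$.  Put
\[
 I=\{s\in M\mid Q(s,v,w)=v\text{ for all }v,w\in M\}.
\]
Since $x$ and $w$ do not occur in $F$, every value of $F$ belongs to $I$.
Call $b$ \emph{derived} if $b\circ b\circ f\circ f\in I$ for some $f$.  Fix
one value $\lambda$ of $L_0$, and put
\[
 \Omega=\{a\in M\mid Q(a\circ a\circ y\circ y,\,y,\,\lambda)=y\}.
\]
We establish four facts.

(i) \emph{Every value of $L_0$ is derived.}  In $F$, give $b$ the value of
$L_0$, and set $p=a$, $q=(a\circ b)\circ c$, and $g=f$.  Then $s_1=s_2$, and
the two flags of $F$ coincide.

(ii) \emph{If $(a\circ b)\circ c$ is derived, and $a$ is derived or lies in
$\Omega$, then $b\circ b\circ y\circ y\in I$.}  In $F$, set
$p=(a\circ b)\circ c$ and $q=a$, and give $L_0$ the value $\lambda$.  The
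hypotheses provide $f$ and $g$ for which both flags evaluate to $y$.  The
conclusion implies that $b$ is derived and lies in $\Omega$.

(iii) \emph{The set $\Omega$ contains $c_K$ and is closed under
$\rho_1,\dots,\rho_6$.}  Every instance of $\rho_0$ heads a value of $L_0$,
and $\rho_0$ sends a value of $L_i$ to the corresponding value of $L_{i+1}$.
By (i), (ii), and induction, all values of $L_1,\dots,L_8$ are derived and lie
in $\Omega$.  In particular $c_K\in\Omega$.  Every instance of $\rho_i$ heads
a value of $L_i$, so (ii) gives the closure.

(iv) \emph{We have $c_S\notin\Omega$.}  Otherwise (ii), applied to $L_7$,
gives $Z(y)\in I$.  For any $v$, put $v'=Z(v)\tri y$.  Then
\[
 Z(y)\tri v'=Q(Z(y),v,y)=v,\qquad
 Z(y)\tri v=Q(Z(y),y,v')=y.
\]
The map $v\mapsto Z(y)\tri v$ would be both surjective and constant, but $M$
is nontrivial.

For a closed combinatory term $X$, let
$c_X=y\circ\ulcorner X\urcorner\circ y\in M$.  Suppose that $X$ is weakly
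equal to $\mathbf K$ or $\mathbf S$.  By (F3), leftmost reduction reaches that
atom.  All its steps are head steps, because an application with no head redex
never reduces to an atom.  Hence $\rho_1,\rho_2,\rho_3$ lead from $c_X$ to
$c_K$ or $c_S$, respectively.  By (iii) and (iv), $c_X\in\Omega$ in the first
case and $c_X\notin\Omega$ in the second.

If $M$ were computable, the condition $c_X\in\Omega$ would be decidable.
Extend this test to open terms by replacing their variables with $\mathbf K$.
It would then separate the two sets in (F3), a contradiction.
\qed
\end{proof}

\begin{theorem}[Strictness]
\label{thm:separation}
The law $E_\star$ is an Austin law.  It has a trace-tree model presented by
one clause with two premises, and it has no nontrivial computable model.
\end{theorem}

\begin{proof}
Combine Propositions~\ref{prop:star-model} and~\ref{prop:star-hard}, and
recall that finite magmas are computable.
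\qed
\end{proof}

In particular, no finite saturation of the kind treated in~\cite{JRS} refutes
the implication from $E_\star$ to $x\simeq y$, whatever the time limit.  Nor
can the nonconstructive case distinction in the definition of $\Tree_R$
always be replaced by an algorithm.  This fails already for a clause whose
functionality is proved by a single projection.

\section{Incompleteness and the complexity of the model language}
\label{sec:incomplete}

The advantage exhibited in Section~\ref{sec:separation} comes from default
products, which need no derivation.  Commutativity, together with one law for
squares, removes it.

\begin{lemma}[Forced computability]
\label{lem:forced}
Let $U$ be a nontrivial commutative submagma of a trace-tree magma $\Tree_R$.
Suppose that some $o\in U$ satisfies $a\op a=a\op o$ for all $a\in U$.  Then
$U$ has a nontrivial computable submagma.
\end{lemma}

\begin{proof}
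For distinct $a,b\in U$ we have $\tup{a,b}\ne\tup{b,a}$, so one of $(a,b)$ and
$(b,a)$ is exceptional.  Enumerating $\Code_R$ therefore finds $a\op b$.  For
$a\ne o$, compute $a\op a$ as $a\op o$, and store $o\op o$ as a constant.  The
submagma generated by two distinct elements of $U$ is now c.e., and an
enumeration without repetitions gives a computable copy.
\qed
\end{proof}

\begin{lemma}[Commutative coding]
\label{lem:coding}
Given finitely many operation symbols of positive arity, one can compute a
magma term for each with the following property.  For every interpretation of
the symbols on $\Nat$, there is a commutative operation on $\Nat$ with
$n\op n=n\op0$ in which the terms define the given operations.  It is
computable if they are.
\end{lemma}

\begin{proof}
Let $m$ be the number of symbols plus two, and let $\pi:\Nat^2\to\Nat$ be a
computable bijection.  Put $f_1(a)=(m+1)(2a+1)$ and $f_2(b)=(m+1)(2b+2)$.  Let
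$f_3,\dots,f_m$ be the given operations, made unary by coding tuples with
$\pi$.  Define a commutative operation by
\begin{gather*}
 n\op n=n\op0=n+1,\qquad f_1(a)\op f_2(b)=\pi(a,b),\\
 (n+1)\op(n+1+i)=f_i(n)\quad(1\le i\le m),
\end{gather*}
with all other products equal to $0$.  These prescriptions concern different
unordered pairs, since $f_1(a)$ and $f_2(b)$ are positive and differ by more
than $m$.  Squaring defines the successor.  Fixed terms therefore define each
$f_i$, then $\pi$, and then the given operations.
\qed
\end{proof}

\begin{proposition}[Laws from pairs of sets]
\label{prop:pairs}
From primitive recursive definitions of functions $\alpha_0,\alpha_1$ with
disjoint ranges $X_0,X_1\subseteq\Nat$, one can compute an Austin law $E$ for
which the following are equivalent:
\begin{enumerate}
 \item some decidable set contains $X_0$ and is disjoint from $X_1$;
 \item $E$ has a nontrivial computable model;
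 \item $E$ has a trace-tree model;
 \item $E$ holds in a nontrivial submagma of a trace-tree magma.
\end{enumerate}
\end{proposition}

\begin{proof}
Represent zero by a unary symbol $o$ with the identity $o(x)\simeq o(y)$, and
write $0$ for its value.  Take a successor symbol $s$ and the primitive
recursive defining equations of $\alpha_0,\alpha_1$.  With new symbols
$d,c,\chi,p$, add
\begin{gather*}
 d(s(x))\simeq x,\qquad c(0,x,y)\simeq x,\qquad c(s(u),x,y)\simeq y,\\
 \chi(\alpha_0(x))\simeq0,\qquad \chi(\alpha_1(x))\simeq s(0),\\
 p(x,y,y)\simeq p(x,y,x)\simeq p(y,y,x)\simeq x.
\end{gather*}
Replace each symbol by its term from Lemma~\ref{lem:coding}, and add the laws
$x\op y\simeq y\op x$ and $x\op x\simeq x\op o(x)$.  By (F4), the resulting
finite set is equivalent to one law $E$.  We find such a law by enumerating
equational derivations in both directions.

Let $\chi:\Nat\to\{0,1\}$ be any function with value $i$ on $X_i$.  Interpret
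$d$ as predecessor and $c$ as the test for zero.  Let $p(x,y,z)$ be $z$ if
$x=y$, and $x$ otherwise.  All the identities then hold on $\Nat$, so
Lemma~\ref{lem:coding} gives an infinite model of $E$.  It is computable if
$\chi$ is, which proves that (1) implies (2).

In a nontrivial model, the identity for $d$ makes $s$ injective, and those for
$c$ keep $0$ out of its range.  The model is thus infinite, and $E$ is an
Austin law.  The defining equations evaluate $\alpha_0$ and $\alpha_1$
correctly on numerals.  Hence $\{n\mid\chi(s^n(0))=0\}$ contains $X_0$ and is
disjoint from $X_1$.  This proves that (2) implies (1).

Theorem~\ref{thm:simulation} shows that (2) implies (3), and (3) trivially
implies (4).  Lemma~\ref{lem:forced} shows that (4) implies (2).
\qed
\end{proof}

We need Friedberg's splitting construction~\cite[Ch.~X]{Soare} in uniform
form, and recall the argument.

\begin{lemma}[Uniform splitting]
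\label{lem:splitting}
From an index of a c.e.\ set $W$ one can compute primitive recursive functions
with disjoint ranges that are separable by a decidable set exactly when $W$ is
decidable.
\end{lemma}

\begin{proof}
Fix an enumeration of $\Nat\times\{0,1\}$, and enumerate $W$ without
repetitions.  When $n$ appears, take the first pair $(j,i)$ such that $n$ has
already appeared in $W_j$ and $W_j$ does not yet meet $X_i$.  Put $n$ into
$X_i$, or into $X_0$ if there is no such pair.  This splits $W$ into two c.e.\
sets, and each pair is chosen at most once.

If $W$ is decidable, so is $X_0$.  Conversely, suppose that $W_j$ is disjoint
from $X_i$.  Each number that enters $W$ after entering $W_j$ causes a pair
before $(j,i)$ to be chosen.  There are finitely many such numbers, so
$W_j\setminus W$ is c.e.  Applied to a decidable separator and to its
complement, this shows that $\Nat\setminus W$ is c.e., so $W$ is decidable.

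Finally, replace $X_i$ by $\{i\}\cup\{n+2\mid n\in X_i\}$.  This does not
affect separability.  The new set is the range of the primitive recursive
function that maps the code of $(n,t)$ to $n+2$ if $n$ enters $X_i$ within $t$
steps, and to $i$ otherwise.
\qed
\end{proof}

\begin{theorem}[Incompleteness]
\label{thm:incomplete}
Some Austin law holds in no nontrivial submagma of any trace-tree magma.  The
set of laws that have a trace-tree model is $\Sigma^0_3$-complete, under a
many-one reduction whose outputs are all Austin laws.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:splitting} and Proposition~\ref{prop:pairs} compute from $i$ an
Austin law $E_i$ for which the four conditions of the proposition hold exactly
when $W_i$ is decidable.  Any undecidable $W_i$ gives the first claim, and
(F2) gives hardness.

For the upper bound, well-formedness is a $\Pi^0_1$ property of $R$.  The
operation of a well-formed presentation is computable from the halting
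problem, uniformly in $R$.  Thus ``$R$ is well formed and $\Tree_R$ satisfies
$E$'' is $\Pi^0_2$, and quantifying existentially over $R$ gives a
$\Sigma^0_3$ condition.
\qed
\end{proof}

\begin{corollary}[Limits of certification]
\label{cor:certificates}
Let $\mathcal P$ be a c.e.\ set of pairs $(E,R)$, each consisting of a law and
a presentation of a trace-tree model of it.  Some Austin law has a computable
trace-tree model but occurs in no pair of $\mathcal P$.
\end{corollary}

\begin{proof}
If $W_i$ is decidable, the model of $E_i$ given by
Theorem~\ref{thm:simulation} is computable.  If the claim failed, $W_i$ would
be decidable exactly when $E_i$ occurs in $\mathcal P$.  This condition is
c.e., contradicting (F2).
\qed
\end{proof}

The corollary applies to the pairs certified by any sound proof checker.

\section{Related work}
\label{sec:related}

The model language, its least semantics, and the trace-mask construction are
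due to Zhao et al.~\cite{ZWYM}.  They note that their bounded search is
incomplete and call for a theory of which laws admit presentations.
Corollary~\ref{cor:decidable} answers this for decidable exceptional domains,
and Theorem~\ref{thm:incomplete} determines the complexity of the general
question.  We know of no earlier comparison between this language and
computable models.

\paragraph{Finite specifications of computable algebras.}
Horn programs compute all partial recursive functions~\cite{Tarnlund}.  The
closest precedent for Theorem~\ref{thm:simulation} is the theorem of Bergstra
and Tucker that computable data types have finite equational specifications
with hidden functions~\cite{BT}.  In our setting nothing can be hidden and
premises cannot fail.  In exchange, we preserve the equational theory and not
the isomorphism type.  Boolean powers and their gluing property are
standard~\cite[Ch.~IV]{BS}.  What is new is their use to absorb the unintended
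instances of a program.

\paragraph{Theories without computable models.}
Mostowski gave a consistent first-order formula with no c.e.\
model~\cite{Mostowski}.  Putnam extended this to models whose predicates are
Boolean combinations of c.e.\ sets~\cite{Putnam}, a first-order analogue of
the first claim of Theorem~\ref{thm:incomplete}.  Nontrivial combinatory
algebras are never computable~\cite[Sect.~5.1]{Barendregt}.  Coding many
operations by terms in one, and many identities by one, is also
classical~\cite{McKenzie,McNulty,PQ}, and Lemma~\ref{lem:coding} is a
commutative instance of that method.  We therefore do not claim as new the
mere existence of a law whose nontrivial models are all noncomputable.  The
point of Theorem~\ref{thm:separation} is that such a law has a model in the
same one-clause format as the 28 laws of~\cite{ZWYM}.  Its design draws on
equational encodings of Horn implications~\cite{CS} and on the universality of
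very small Horn programs~\cite{DLPRW}.

\section{Limitations and future work}

The proofs in this paper have not been machine checked.
Theorem~\ref{thm:simulation} concerns semantic well-formedness.  Its
presentations have many clauses and do not come from trace masks, and we do
not show that they have projection--rank certificates in the sense
of~\cite{ZWYM}.  The clause for $E_\star$ does come from a trace mask, but the
law far exceeds the size accepted by the released implementation, and our
proof of source validity uses a global invariant.

We do not know whether six premises are needed in
Theorem~\ref{thm:simulation}.  Premise-free presentations always define
computable magmas, and we leave open whether
Theorem~\ref{thm:separation} can hold with one clause and one premise.  The
order 321 has not been optimized.  The least order of an Austin law with no
nontrivial computable model lies between 5 and 321.

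\section{Conclusion}

Without search bounds, trace-tree magmas refute every implication that a
computable magma refutes, and one clause with two premises can refute an
implication that no computable magma does.  The problems solved by saturation
but missed by trace search therefore all have trace-tree countermodels, while
the gap in the other direction cannot always be closed.  The language still
omits some Austin laws, and recognizing the laws that it covers is
$\Sigma^0_3$-complete.

\end{document}
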